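# Optimal Simulation of Boolean Winner-Take-All Circuits by Threshold Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many threshold gates are needed in the worst case to replace winner-take-all gates in a feedforward circuit that computes a Boolean function. A circuit with $k$ winner-take-all gates of fan-in $n$ and $t$ threshold gates, where $1\le k,t\le n$, can be simulated with $O\big(k\,(tn^k)^{1/(k+1)}\big)$ threshold gates. For exact simulation this is optimal up to a constant factor, even if depth and weights are unrestricted. The functions that attain the bound have polynomially many inputs and are defined by random weights with polynomially many bits. We also give functions of $O(n)$ variables, defined by random $n$-bit weights, that one winner-take-all gate and one threshold gate compute with linear total wire length. With threshold gates alone they require $\Omega(\sqrt{n/\log n})$ gates, and $\Omega(n/\log^2 n)$ gates in depth 2. The same two bounds hold for an explicit function of $O(n^3\log n)$ variables.

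## 1 Introduction

Summation followed by a threshold, and competition among a group of units, are two of the elementary operations in models of neural computation. A *threshold gate* outputs 1 if a weighted sum of its inputs reaches a given value. A *winner-take-all (WTA) gate* with inputs $x_1,\dots,x_n\in\{0,1\}$ and real weights $w_1,\dots,w_n$ has $n$ outputs, of which the $i$th equals 1 exactly when $w_ix_i$ is strictly larger than all other $w_jx_j$. In analog VLSI both gates need only linear area, see (Lazzaro et al., 1989). Each output of a WTA gate is a threshold function, so $n$ threshold gates can always take its place. It is much less clear whether that many are ever needed inside a circuit with a single output.

Legenstein and Maass (2001) examined this issue for the task of deciding whether one feature occurs to the left of another in an array of length $n$. They showed that two WTA gates and one threshold gate suffice, whereas $\Theta(\log n)$ threshold gates are needed without WTA gates. They closed by asking which other tasks profit from WTA gates. To our knowledge their logarithmic gap has remained the largest one known between constant-size circuits of this type and threshold circuits with unrestricted depth and weights. The quadratic lower bound of (Maass, 2000) concerns the computation of all outputs of a WTA gate on real-valued inputs, and does not apply to Boolean inputs. Threshold circuits for a two-dimensional version of the task are analyzed in (Uchizawa et al., 2016). For the corresponding comparison of sigmoidal gates with threshold gates see (DasGupta et al., 1996) and (Li et al., 2026).

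The familiar lower bound methods for threshold circuits of unbounded depth cannot give a much larger gap. The arguments of (Gröger et al., 1991), (Nisan, 1993) and (Roychowdhury et al., 1994) apply to linear decision trees as well, and such a tree can locate the winner of a WTA gate with $O(\log n)$ queries.

We consider the following task, in which the leftmost feature of each of $k$ arrays selects a stored value. Let $n\ge2$, $Q=2^m$ and $P=tkn$. A *table* $\theta$ consists of $P$ numbers $\theta_{\tau,i,x}\in\{0,\dots,Q-1\}$, where $0\le\tau<t$, $1\le i\le k$ and $0\le x<n$. The input consists of

- $k$ arrays $\underline a^i=(a^i_0,\dots,a^i_{n-1})\in\{0,1\}^n$,
- a selector $\tau$ with $\lceil\log t\rceil$ bits,
- numbers $X,Y$ with $m$ bits and a number $Z$ with $m+\lceil\log(k+2)\rceil$ bits.

Logarithms have base 2, and $N$ denotes the total number of input bits. Write $\min(\underline a)$ for the position of the leftmost 1 in $\underline a$, and define

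$$F_\theta=1\quad\Longleftrightarrow\quad \tau<t\ \text{ and }\ Z\ \ge\ X+Y+\sum_{i=1}^k\theta_{\tau,i,\min(\underline a^i)} .$$

An array without a 1 contributes 0 to the sum.

This function can be computed by $k$ WTA gates and $t$ threshold gates. A WTA gate with weights $n,n-1,\dots,1$ marks the position $\min(\underline a^i)$. For each value of $\tau$ one threshold gate tests the inequality, and large weights on the selector switch this gate off for all other values. Further large weights let the last of these gates fire whenever another one does.

For $t=1$ the circuit has depth 2. In the model of (Legenstein et al., 2001), a gate with $r$ inputs occupies $r$ nodes of a unit grid that are joined by a wire. Placing the inputs, the WTA gates and the threshold gate in three adjacent rows then gives total wire length $O(N)$.

Our results are stated in terms of

$$\sigma=k\,(tn^k)^{1/(k+1)},\qquad 1\le k,t\le n .$$

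Theorem 2.1 shows that $O(\sigma)$ threshold gates can simulate any single-output feedforward circuit with $k$ WTA gates of fan-in at most $n$ and $t$ threshold gates. Theorem 2.2, the main result, shows that $F_\theta$ requires $\Omega(\sigma)$ threshold gates for $m=P^4$ and almost all tables. Thus the worst-case cost is $\Theta(n^{k/(k+1)})$ for fixed $k$ and $t$. For $\log n\le k\le n$ it is $\Theta(kn)$, so that replacing every WTA output by its own threshold gate is asymptotically optimal. Theorem 2.3 treats a single WTA gate. At the price of a factor $\sqrt{\log n}$, it allows either a linear number of inputs or an explicit table, and it gives an almost linear bound for depth 2.

## 2 Replacing Winner-Take-All Gates by Threshold Gates

All circuits are feedforward and have Boolean inputs and one output. Threshold gates may have arbitrary fan-in and real weights. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We begin with the simulation.

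**Theorem 2.1.** *Let $1\le k,t\le n$. Every circuit consisting of $k$ WTA gates of fan-in at most $n$ and $t$ threshold gates can be simulated by a circuit of $O(\sigma)$ threshold gates.*

**Proof:** Let $B=\lfloor (n/t)^{1/(k+1)}\rfloor$ and $q=\lceil n/B\rceil$. Then $tB^k\le q$ and $kq=O(\sigma)$. Divide the positions of each WTA gate into $B$ blocks of at most $q$ positions. We represent the output of the gate by $B$ block indicators and $q$ offset indicators. They mark the block of the leftmost position that maximizes $w_ix_i$ and its offset within that block. If the maximizer is not unique, all offset indicators are 0.

A threshold gate that reads from $i$ WTA gates represented in this way can be simulated by $B^i+1$ gates. For each choice of $i$ blocks we use one gate that applies the weights of these blocks to the offset indicators, keeps all other inputs, and is switched off unless the block indicators match. A final gate takes the OR.

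We construct the representations in topological order. For a WTA gate, sort the literals "$x_i=b$", $b\in\{0,1\}$, by decreasing value of $w_ib$, breaking ties by increasing $i$. The first true literal identifies the leftmost maximizer. Any Boolean function of this position is a threshold function of the $x_i$: give the $r$th literal weight $\pm2^{-r}$, with the sign determined by the desired value. This is the device behind the function *MinMux* of (Legenstein et al., 2001).

Reversing the tie-breaking gives the rightmost maximizer. Hence $2\lceil\log n\rceil$ threshold gates, which read from earlier WTA gates only, compute both positions in binary. Another $O(B+q)$ gates compare the two positions and produce the indicators. The total number of gates is

$$t(B^k+1)+O(\log n)\sum_{i=0}^{k-1}(B^i+1)+O(kq).$$

If $B=1$, then $q=n$ and the middle term is $O(kq)$. If $B\ge2$, the middle term is $O(B^{k-1}\log n)$. Since $n<t(B+1)^{k+1}$ we have $\log n=O(ktB)$, and the term is again $O(kq)$. ∎

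This simulation cannot be improved by more than a constant factor.

**Theorem 2.2.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and all $1\le k,t\le n$. Let $m=(tkn)^4$. For all but a fraction $2^{-m/2}$ of the tables $\theta$, every threshold circuit that computes $F_\theta$ has more than $\varepsilon\sigma$ gates.*

The proof looks at inputs for which the inequality in $F_\theta$ holds with equality. Every increase of $X$ must be noticed there, so some gates must be very close to their thresholds. Many changes of the input preserve the equality, for example changes of an array to the right of its first 1. A gate can stay close to its threshold under these changes only if the $s$ gate outputs of the circuit cancel their effect. This confines the relevant weights to approximate integer combinations of $O(s)$ numbers. If $s$ is small, we obtain approximate linear relations among the table entries, and we show that a random table does not satisfy them.

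The use of maximal sets without signed relations in property 3 is a standard idea of inverse Littlewood–Offord theory, see (Tao et al., 2009). Littlewood–Offord estimates were applied to threshold circuits of small depth in (Kane et al., 2016). Property 1 is a fooling set argument, and the spanning sets of maximal determinant in step 4 are the barycentric spanners of (Awerbuch et al., 2008).

**Proof:** We first establish three properties that hold for every $m$, every table $\theta$ and every threshold circuit for $F_\theta$.

Let $g_1,\dots,g_s$ be the gates in topological order. Every threshold function of $r$ variables has integer weights and threshold of size $2^{O(r\log r)}$ (Muroga, 1971), and we use such weights. For an input $\omega$, let $\mu_j(\omega)$ be twice the difference between the weighted sum and the threshold of $g_j$, plus 1. This is an odd integer, and it is positive exactly when $g_j(\omega)=1$. In vector form,

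$$\mu(\omega)=\ell(\omega)+c_0+\sum_{i=1}^s g_i(\omega)\,c_i ,\tag{1}$$

where $\ell:\mathbb R^N\to\mathbb R^s$ is linear and $c_0,\dots,c_s\in\mathbb R^s$.

Let $\alpha_i\in\mathbb R^s$ be the weight vector in $\ell$ of the bit $X_i$ of value $2^i$, and put $\alpha_m=0$. For $v\in\mathbb Z^m$ let $\alpha(v)=\sum_{i<m}v_i\alpha_i$. An integer in the argument of $\alpha$ stands for the bit vector of its residue modulo $Q$.

An *address* is a tuple $p=(\tau,x_1,\dots,x_k)$ with $0\le\tau<t$ and $0\le x_i<n$. We identify it with the vector in $\{0,1\}^P$ that has ones at the positions $(\tau,i,x_i)$. The selected table entries then sum to $\theta\cdot p$.

A *random input with address $p$* has selector $\tau$ and $\min(\underline a^i)=x_i$ for all $i$. Its bits $a^i_x$ with $x>x_i$ and its numbers $X,Y$ are uniform and independent, and $Z=X+Y+\theta\cdot p$. A *random input* is obtained by first choosing $p$ uniformly.

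For $\delta\in(0,\infty]^s$ let $\|y\|_\delta=\max_j|y_j|/\delta_j$. An input $\omega$ is *$\delta$-tight* if $\|\mu(\omega)\|_\delta\le1$. Given $\delta$ and a list of *generators* $\gamma_1,\dots,\gamma_d\in\mathbb R^s$, put

$$\mathcal G(h)=\Big\{\sum_l h_l\gamma_l+y\ :\ h_l\in\mathbb Z,\ |h_l|\le h,\ \|y\|_\delta\le h\Big\}.$$

These sets are symmetric, and $\mathcal G(h)+\mathcal G(h')\subseteq\mathcal G(h+h')$.

**property 1:** *Let $\delta$ be finite, and suppose that with probability at least $\rho$ a random input has $|\mu_j|\ge\delta_j$ for all $j$. Then there is a set $A$ of at least $\rho Q$ numbers with $m$ bits such that $\|\alpha(X)-\alpha(X')\|_\delta\ge1$ for all distinct $X,X'\in A$.*

Fix the selector, the arrays and $Y$ so that the condition holds for at least $\rho Q$ values of $X$, and let $A$ be the set of these values. Take $X<X'$ in $A$. In the input that belongs to $X$, replace $X$ by $X'$ without changing $Z$. This changes $F_\theta$ from 1 to 0. If $\|\alpha(X)-\alpha(X')\|_\delta<1$, then induction on $j$ in (1) shows that no gate changes its output, a contradiction.

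**property 2:** *Suppose that*

$$2\alpha_i-\alpha_{i+1}\in\mathcal G(4)\qquad\text{for }0\le i<m.\tag{2}$$

*Then $\alpha(v)\in\mathcal G(4m|v|_\infty)$ for every $v\in\mathbb Z^m$ with $\sum_i v_i2^i\equiv0\pmod Q$.*

The carries $r_i=2^{-i-1}\sum_{l\le i}v_l2^l$ are integers with $|r_i|\le|v|_\infty$, and $\alpha(v)=\sum_i r_i(2\alpha_i-\alpha_{i+1})$.

**property 3:** *Suppose that a random input is $\delta$-tight with probability at least $2\rho>0$. Let $s'$ be the number of gates that feed some gate $g_j$ with $\delta_j<\infty$.*

*(a) There is a list of $s'+O(\log(1/\rho))$ generators for which (2) holds.*

*(b) There are a list of $s'+O(k\log(1/\rho)+\log t)$ generators and a set $S$ of at least $\rho tn^k$ addresses such that (2) holds and $\alpha(\theta\cdot p)\in\mathcal G(O(N))$ for all $p\in S$.*

Let $S$ be the set of addresses $p$ for which a random input with address $p$ is $\delta$-tight with probability at least $\rho$. Then $|S|\ge\rho tn^k$. Fix $p\in S$ and consider five families of *moves*:

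- $a^i_x:\ 0\leftrightarrow1$, for all $i$ and all $x>x_i$;
- $(X_i,Z_i):\ 00\leftrightarrow11$, for $i<m$;
- $(X_i,Y_i):\ 01\leftrightarrow10$, for $i<m$;
- $(X_i,Y_i,X_{i+1}):\ 110\leftrightarrow001$, for even $i\le m-2$;
- the same for odd $i\le m-2$.

A move is applicable if its variables carry one of its two assignments. The random input with address $p$ is uniform on its support, and every move preserves this support. Within one family the moves act on disjoint sets of independent uniform bits. For the second family this holds because $X$ and $Z\bmod Q$ are independent and uniform. So the moves of a family are applicable independently, each with probability at least $1/4$.

The *effect* of a move is the change that it causes in $\ell$, defined up to sign. A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$. In each family choose a maximal set $K$ of moves such that no signed sum of their effects, with coefficients not all zero, lies within $\|\cdot\|_\delta$-distance 2 of a signed sum of $c_1,\dots,c_s$.

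The moves in $K$ partition the support into classes, and a class in which $r$ moves are applicable has $2^r$ elements. By (1) and the choice of $K$, each class contains at most one $\delta$-tight input. Hence

$$\rho\le\mathbb E[2^{-r}]\le(7/8)^{|K|},$$

so that $|K|=O(\log(1/\rho))$.

Take as generators the effects of the moves in the five sets $K$, the vector $2\alpha_{m-1}$, and the at most $s'$ vectors among $c_1,\dots,c_s$ with $\|c_i\|_\delta\neq0$. By maximality, the effect of every move lies in $\mathcal G(2)$. Adding an effect from the third family to one from the fourth or fifth gives (2) for $i\le m-2$, and the case $i=m-1$ is immediate. This proves (a).

For (b), choose for each $i$ an address in $S$ with the least value $x_i$, and join the $k$ resulting lists. Add $c_0$ and the weight vectors of these $k$ variables $a^i_{x_i}$, of the selector bits, and of the bits $Z_i$ with $i\ge m$.

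Now let $\omega$ be a $\delta$-tight input with address $p\in S$. By (1), $\ell(\omega)\in\mathcal G(1)$. The weight vector of every array variable that equals 1 in $\omega$ lies in $\mathcal G(2)$. For $i<m$, the weight vectors of $Y_i$ and $Z_i$ equal $\alpha_i$ and $-\alpha_i$ up to elements of $\mathcal G(2)$. Therefore $\alpha(X)+\alpha(Y)-\alpha(Z)\in\mathcal G(O(N))$. Property 2 gives $\alpha(X)+\alpha(Y)-\alpha(Z)+\alpha(\theta\cdot p)\in\mathcal G(O(m))$, and (b) follows.

We now let $m=P^4$ and assume that $F_\theta$ has a circuit with $s=\lfloor\varepsilon\sigma\rfloor$ gates, adding dummy gates if necessary. The constant $\varepsilon$ is fixed in step 3. Since $k\sqrt n\le\sigma\le kn$, we have

$$s\le P,\qquad k\log n=o(s),\qquad \log N=O(\log P).$$

**step 1: choosing a precision for each gate.** We show that there is a finite $\delta$ such that

- (A) a random input is $\delta$-tight with probability at least $2^{-5s-1}$;
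- (B) $\Pr[\,|\mu_j|\le\delta_j\,]\ge1/(4s)$ for every $j$;
- (C) the points $\alpha(X)$, $0\le X<Q$, meet at least $Q^{1/2}$ cells of the grid with side lengths $\delta_j/2$.

Let $b_j(\omega)=\lfloor\log|\mu_j(\omega)|\rfloor$. These numbers lie in $\{0,\dots,b^*\}$ for some $b^*=O(N\log N)$. Call a vector $b\in\{0,\dots,b^*\}^s$ *typical* if a random input $\omega$ satisfies

$$\Pr[b(\omega)=b]\ge\tfrac14(b^*+1)^{-s}\quad\text{and}\quad\Pr[b_j(\omega)\le b_j]\ge\tfrac1{4s}\ \text{ for all }j.$$

By a union bound, $b(\omega)$ is typical with probability at least $1/2$.

For uniform $X$ let $\pi_{j,y}=\lfloor\alpha(X)_j/2^y\rfloor$ and $\pi_b=(\pi_{j,b_j})_{j\le s}$, and write $\mathbf H$ for Shannon entropy. We claim that $\mathbf H(\pi_b)\ge3m/4$ for typical $b$.

Property 1, applied with $(2^{b_j})_j$, gives a set $A$ of density $2^{-O(s\log N)}=2^{-o(m)}$. Let $X'$ be a point of $A$ that is nearest to $X$ in Hamming distance. By the bounded differences inequality (McDiarmid, 1989), this distance falls at least $y$ below its mean with probability at most $\exp(-2y^2/m)$. So the mean is $o(m)$, and the bitwise difference $\Delta\in\{-1,0,1\}^m$ of $X$ and $X'$ has entropy $o(m)$.

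If two values of $X$ have the same $\pi_b$ and the same $\Delta$, then their points $\alpha(X')$ differ by less than $2^{b_j}$ in every coordinate $j$. They therefore have the same $X'$ and coincide. Thus $\pi_b$ and $\Delta$ determine $X$, which proves the claim.

There are too many typical vectors to obtain (A) by averaging, so we round them. For typical $b$ we define $\bar b_1,\dots,\bar b_s$ in turn. Put

$$h_j(y)=\mathbf H\big(\pi_{j,y}\mid\pi_{1,\bar b_1},\dots,\pi_{j-1,\bar b_{j-1}}\big),\qquad \nu_j=\lfloor 4s\,h_j(b_j)/m\rfloor ,$$

and let $\bar b_j$ be the largest integer $y\le b^*$ with $h_j(y)\ge\nu_jm/(4s)$. Then $\bar b_j\ge b_j$, so $\pi_{j,\bar b_j}$ is a function of $\pi_{j,b_j}$. The chain rule gives

$$m\ \ge\ \mathbf H(\pi_{\bar b})\ \ge\ \frac m{4s}\sum_j\nu_j\ \ge\ \sum_jh_j(b_j)-\frac m4\ \ge\ \mathbf H(\pi_b)-\frac m4\ \ge\ \frac m2 .$$

The vector $\nu$ determines $\bar b$, and $\sum_j\nu_j\le4s$. Hence at most $\binom{5s}{s}\le2^{5s}$ vectors $\bar b$ occur. Choose one that arises from a random input with probability at least $2^{-5s-1}$, and put $\delta_j=2^{\bar b_j+1}$. Then (A) holds by this choice, (B) by typicality, and (C) because $\mathbf H(\pi_{\bar b})\ge m/2$.

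**step 2: a lattice common to all gates.** By (A) and property 3(a), condition (2) holds with $O(s)$ generators. Pad the list with zero vectors and append $2\alpha_{m-1}$, so that it has exactly $d=Cs$ members for an absolute integer constant $C$. Let $G$ be the $s\times d$ matrix with these columns. Then

$$\|2\alpha_i-\alpha_{i+1}-G\kappa_i\|_\delta\le4$$

for suitable $\kappa_i\in\mathbb Z^d$ with $|\kappa_i|_\infty\le4$. We may take $\kappa_{m-1}=(0,\dots,0,1)$, and let the last coordinate of all other $\kappa_i$ be 0.

Define $\phi_m=0$ and $\phi_i=(\phi_{i+1}+\kappa_i)/2$. Downward induction gives $|\phi_i|_\infty\le4$ and $\|\alpha_i-G\phi_i\|_\delta\le4$. Let $\xi\in[0,1)^d$ be congruent to $\phi_0$ modulo $\mathbb Z^d$. Then $\phi_i\equiv2^i\xi$, the vector $Q\xi$ is integral, and the last coordinate of $\xi$ is $1/Q$. With $\phi(X)=\sum_iX_i\phi_i$, where the argument is again reduced modulo $Q$, we get

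$$\phi(X)\equiv X\xi\pmod{\mathbb Z^d},\qquad|\phi(X)|_\infty\le4m,\qquad\|\alpha(X)-G\phi(X)\|_\delta\le4m.\tag{3}$$

The lattice $\Gamma=\mathbb Z^d+\mathbb Z\xi$ has exactly $Q$ points in each half-open unit cube. Put $f_j(z)=(Gz)_j/\delta_j$, and for $0\le j\le s$ let

$$I_j=\{z\in[-1,1]^d:\ |f_i(z)|\le1\text{ for }1\le i\le j\},\qquad V_j=|I_j\cap\Gamma|.$$

We claim that

$$Q\le V_0\le3^dQ\qquad\text{and}\qquad V_s\le Q^{2/3}.\tag{4}$$

The bounds on $V_0$ are clear. Choose a maximal set of numbers $X'$ for which the sets $\phi(X')+(I_s\cap\Gamma)$ are disjoint. By (3) it has at most $(8m+3)^dQ/V_s$ members. For every $X$ there is a member $X'$ with $\phi(X)-\phi(X')\in2I_s$, and hence with $\|\alpha(X)-\alpha(X')\|_\delta\le8m+2$. So (C) gives $Q^{1/2}\le m^{O(s)}Q/V_s$. This implies (4), because $s\log m=o(m)$.

**step 3: relations among the table entries.** Number the table positions by $1,\dots,P$, and let $z_u\in[0,1)^d\cap\Gamma$ be congruent to $\theta_u\xi$. The last coordinate of $z_u$ is $\theta_u/Q$. We prove the following statement for an integer $E=N^{O(s)}$ that does not depend on $\theta$ and satisfies $E\ge2^d$.

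(D) *For each $j$ there is a set $T_j$ of $8d$ table positions, and for each $u\in T_j$ there is a vector*

$$w_{j,u}=\lambda_uz_u+\sum_{v\notin T_j}\lambda_vz_v+\eta\qquad\text{with}\qquad|f_j(w_{j,u})|\le E.\tag{5}$$

*Here the integers $\lambda_v$ and the vector $\eta\in\mathbb Z^d$ depend on $j$ and $u$, and they satisfy $\lambda_u\ne0$, $|\lambda|_1\le E$ and $|\eta|_\infty\le E$.*

Fix $j$, and replace all coordinates of $\delta$ other than $\delta_j$ by $\infty$. By (B), property 3(b) applies with $\rho=1/(8s)$. It gives a set $S$ of at least $tn^k/(8s)$ addresses and, for large $n$, at most $2s$ generators. So there is a vector $\gamma\in\mathbb R^{2s}$ such that for all $p\in S$

$$|\alpha(\theta\cdot p)_j-h_p\cdot\gamma|=O(N)\,\delta_j,\qquad h_p\in\mathbb Z^{2s},\quad|h_p|_\infty=O(N).\tag{6}$$

Let $r$ be the dimension of the span of $S$ in $\mathbb R^P$. There are $r$ coordinates that determine every vector in this span. Suppose that $r_i$ of them belong to array $i$. An address has at most one 1 among these $r_i$ coordinates, so

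$$|S|\le\prod_i(1+r_i)\le(1+r/k)^k .$$

On the other hand $tn^k=(\sigma/k)^{k+1}$, so $|S|\ge(\sigma/k)^k/k$ if $\varepsilon\le1/8$. Since $k^{1/k}\le3/2$ and $\sigma/k\ge\sqrt n$, we obtain $r\ge\sigma/2$ for large $n$. We fix $\varepsilon=1/(16C+4)$, which gives $r\ge8d+2s$.

Take $8d+2s$ linearly independent addresses from $S$, and form the matrix with rows $(h_p\mid p)$. Choose a column basis of its left part, and extend it by columns of the right part to a nonsingular square matrix. At least $8d$ columns of the right part are used. Let $T_j$ consist of $8d$ of them.

For $u\in T_j$, the corresponding row $(\beta_p)$ of the adjugate matrix has integer entries of size $N^{O(s)}$. It annihilates exactly those chosen columns that differ from $u$. Hence $\sum_p\beta_ph_p=0$, and the vector $\lambda=\sum_p\beta_pp$ is nonzero at $u$ and zero on the rest of $T_j$.

Put $w_{j,u}=\sum_p\beta_p\,\phi(\theta\cdot p)$. By (3), this vector is congruent to $(\theta\cdot\lambda)\xi$, and hence to $\sum_v\lambda_vz_v$. The difference $\eta$ is an integer vector of size $N^{O(s)}$. By (3) and (6), $|f_j(w_{j,u})|\le N^{O(s)}$. This proves (D).

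**step 4: few tables satisfy these relations.** Call a table *easy* if $F_\theta$ has a circuit with $s$ gates. We describe one randomized procedure, independent of $\theta$, that outputs each easy table with probability much larger than $Q^{-P}$. This bounds the number of easy tables.

We need two facts about a compact convex set $I=-I\subset\mathbb R^d$ with nonempty interior. Let $A=I\cap\Gamma$. First,

$$|yI\cap\Gamma|\le(4y+1)^d|A|\qquad\text{for }y\ge1.\tag{7}$$

Indeed, by comparing volumes one covers $yI$ with at most $(4y+1)^d$ translates of $I/2$, and each of them contains at most $|A|$ lattice points.

For the second fact write $\langle y_1,\dots,y_d\rangle=\{\sum_i\beta_iy_i:|\beta_i|\le1\}$. Call a symmetric convex set $J$ an *outline* of $I$ if $A\subseteq J\subseteq d2^{d+1}I$. Then

$$2^d\langle y_1,\dots,y_d\rangle\text{ is an outline of }I\text{ for at least }|A|^d\text{ tuples in }(A+A)^d.\tag{8}$$

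To see this, let the span of $A$ have dimension $d'$, and take $a_1,\dots,a_{d'}\in A$ with maximal absolute determinant in this span. Replace the $a_i$ one after another by $y_i=a\pm a_i$, where $a\in A$ is arbitrary. Choose the sign so that the contributions of $a$ and $\pm a_i$ to the determinant have the same sign, and choose $+$ if $a$ contributes 0. The absolute determinant does not decrease, and different choices of $a$ give different $y_i$. By multilinearity and Cramer's rule, each point of $A$ is a combination of $y_1,\dots,y_{d'}$ with coefficients of absolute value at most $2^{d'}$. The remaining $y_i$ can be chosen freely in $A$. Since all $y_i$ lie in $2I$, this proves (8).

Fix an easy table together with the objects from steps 2 and 3. For each $j$, choose among the vectors $w_{j,u}$ a basis of their span with maximal absolute determinant. Pad its index set to a set $T_j'\subset T_j$ of size $d$. By Cramer's rule,

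$$w_{j,u}\in\langle w_{j,v}:v\in T'_j\rangle\qquad\text{for all }u\in T_j.\tag{9}$$

The procedure first guesses uniformly the vector $\xi$, all sets $T_j$ and $T_j'$, and all coefficients $\lambda$ and $\eta$ in (5). Since $d\le P$, the guess is right with probability at least $Q^{-d}E^{-O(sdP)}$. The functionals $f_j$ are not guessed.

The procedure then runs $s$ rounds, and gives up if it ever has to draw from an empty set. Round $j$ is *successful* if it produces an outline $J_j$ of $I_j$ and estimates $z^j_u\in z_u+(I_j\cap\Gamma)$ for all $u$. For $j=0$ this is achieved by $J_0=[-1,1]^d$ and $z^0_u=0$.

Assume that everything has been successful before round $j$. Let $A=I_j\cap\Gamma$ and $U=2J_{j-1}\cap\Gamma$. The procedure knows $U$. By (7), $|U|\le LV_{j-1}$ for a suitable $L=E^{O(d)}$. Moreover $A+A\subseteq U$, and $z_u+A\subseteq z^{j-1}_u+U$ for all $u$. The round has three parts.

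(i) Draw $y_1,\dots,y_d$ uniformly from $U$, and set $J_j=2^d\langle y_1,\dots,y_d\rangle$. By (8), this is an outline of $I_j$ with probability at least $\big(V_j/(LV_{j-1})\big)^d$.

(ii) For each of the $P-7d$ positions $u\notin T_j\setminus T'_j$, draw $z_u^j$ uniformly from $z_u^{j-1}+U$. Each draw is successful with probability at least $V_j/(LV_{j-1})$.

(iii) For $u\in T_j$, let $\hat w_u(z)$ be the expression for $w_{j,u}$ in (5), with $z$ in place of $z_u$ and with $z^j_v$ in place of $z_v$ for $v\notin T_j$. For $v\in T_j'$ put $\hat w_v=\hat w_v(z^j_v)$. For $u\in T_j\setminus T'_j$, call a point $z\in z^{j-1}_u+U$ a *candidate* if

$$\hat w_u(z)\in\langle\hat w_v:v\in T'_j\rangle+(d+1)E\,J_j ,$$

and draw $z^j_u$ uniformly from the candidates.

Suppose that (i) and (ii) were successful. Then $\hat w_v-w_{j,v}\in EJ_j$ for $v\in T'_j$, and $\hat w_u(z)-w_{j,u}\in EJ_j$ for $z\in z_u+A$. By (9), all $V_j$ points of $z_u+A$ are candidates.

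Conversely, $|f_j|\le d2^{d+1}$ on $J_j$. Together with (5) this shows that every candidate $z$ satisfies $|f_j(\hat w_u(z))|\le E^{O(1)}$. The point $z_u$ is a candidate, and $\hat w_u(z)-\hat w_u(z_u)=\lambda_u(z-z_u)$ with $|\lambda_u|\ge1$. Hence $|f_j(z-z_u)|\le E^{O(1)}$. We also have $z-z_u\in4J_{j-1}\subseteq E^{O(1)}I_{j-1}$, so $z-z_u\in E^{O(1)}I_j$. By (7) there are at most $LV_j$ candidates, if $L=E^{O(d)}$ is chosen large enough. Each draw in (iii) is therefore successful with probability at least $1/L$.

Altogether, round $j$ is successful with probability at least $(V_j/V_{j-1})^{P-6d}L^{-(P+d)}$.

After round $s$ the procedure draws a point from $z^s_u+(J_s\cap\Gamma)$ for each $u$, and outputs $Q$ times its last coordinate as the $u$th table entry. By (7), each of these draws hits $z_u$ with probability at least $1/(LV_s)$. Multiplying all probabilities and using (4), we find that the output is $\theta$ with probability at least

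$$Q^{-d}\,V_0^{-P}\,(V_0/V_s)^{6d}\,E^{-O(sdP)}\ \ge\ Q^{-P+d}\,E^{-O(sdP)} .$$

Different outputs are disjoint events, so the fraction of easy tables is at most $\big(E^{O(sP)}/Q\big)^d$. Finally $sP\log E=O(P^3\log P)=o(m)$, and the fraction is at most $2^{-m/2}$ for large $n$. ∎

The function in Theorem 2.2 has many more inputs than its WTA gates, and its table is not explicit. For a single WTA gate, either drawback can be removed at a small cost.

**Theorem 2.3.** *Let $k=t=1$, so that $F_\theta$ is computed in depth 2 by one WTA gate and one threshold gate, with total wire length linear in the number of inputs. The conclusion below holds*

*(a) for $m=n$ and all but a fraction $O(1/n)$ of the tables $(\theta_0,\dots,\theta_{n-1})$, and*

*(b) for $m=n^3\lceil\log n\rceil$ and the table $\theta_x=(2^{m/n}+1)^{nx}\bmod 2^m$.*

*Every threshold circuit for $F_\theta$ with $s$ gates and $e$ connections between gates satisfies*

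$$e+s\log n=\Omega(n/\log n).$$

*In particular $s=\Omega(\sqrt{n/\log n})$ for any depth, and $s=\Omega(n/\log^2n)$ for depth 2.*

**Proof:** For a nonempty set $S\subseteq\{0,\dots,n-1\}$ let $H_S=(m2^{m/|S|})^{12}$. Call a table *spreading* if, for every such $S$, the sums $\sum_{x\in S}h_x\theta_x$ with integers $0\le h_x\le H_S$ take at least $Q/H_S$ values modulo $Q$. We first prove the lower bound for all spreading tables with $m\ge n$, and then verify this condition in the two cases.

We may assume that $s\le n$. Let $d_j$ be $\log n$ plus the number of gates that feed $g_j$, and let $D=\sum_jd_j=e+s\log n$. For $l\ge1$ let $\delta_{j,l}$ be the least number with $\Pr[\,|\mu_j|\le\delta_{j,l}]\ge2^{-l}$. For a random input, let $l_j$ be the least $l\ge1$ with $|\mu_j|\ge\delta_{j,l}$. Then $\Pr[l_j>l]\le2^{-l}$ for all $l\geq 0$.

Put $l^*=\lceil\log(4s)\rceil$. With probability at least $3/4$ all $l_j$ are at most $l^*$. Moreover $\mathbb E[2^{l_j}\mathbf 1_{l_j\le l^*}]\le2l^*$. By Markov's inequality, with probability at least $1/2$ we have

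$$l_j\le l^*\text{ for all }j\qquad\text{and}\qquad\sum_jd_j2^{l_j}\le8l^*D .$$

Fix such a vector $(l_j)$ that has probability at least $\frac12(l^*)^{-s}$, and put $\delta_j=\delta_{j,l_j}$. By property 1, the vector $\big(\lfloor\alpha(X)_j/\delta_j\rfloor\big)_j$ takes at least $\frac12(l^*)^{-s}Q$ values.

We now bound the number of values of its $j$th coordinate. Property 3(b), applied to $g_j$ alone, gives $O(d_j)$ generators and a set $S$ of at least $n2^{-l_j-1}$ positions with $\alpha(\theta_x)\in\mathcal G(O(m))$ for $x\in S$. Let $H=H_S$.

The residues modulo $Q$ can be covered by $\lceil mH\rceil$ translates of any set of density at least $1/H$, since that many random translates miss a given residue with probability at most $\exp(-m)<1/Q$. Hence every $X$ is congruent to $X'+\sum_{x\in S}h_x\theta_x$, where $0\le h_x\le H$ and $X'$ is one of $\lceil mH\rceil$ fixed numbers. By property 2, $\alpha(X)-\alpha(X')\in\mathcal G(H^{O(1)})$. So the $j$th coordinate takes at most $H^{O(d_j)}$ values. Taking logarithms and summing over $j$ gives

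$$m-1-s\log l^*\ \le\ O\Big(\sum_jd_j\big(\log m+2^{l_j}m/n\big)\Big)\ =\ O\Big(D\,\frac mn\log n\Big).$$

Since $s\log l^*=O(D)$, it follows that $D=\Omega(n/\log n)$. The two consequences follow because $e\le s^2$ in general, and $e<s$ in depth 2.

**case (a):** Fix $S$ of size $R$, and let $h=\lceil(m2^{m/R})^2\rceil$, so that $h^4\le H_S$. Start from the set of residues $\mathcal C=\{0\}$. Reveal the entries $\theta_x$, $x\in S$, one at a time, and replace $\mathcal C$ by $\mathcal C+\{0,\dots,h-1\}\theta_x$.

Suppose that $|\mathcal C|\le Q/h^4$. For $0<u<h$, the residue $u\theta_x$ takes each value with probability at most $h/Q$. Hence

$$\mathbb E\sum_{0<u<h}|\mathcal C\cap(\mathcal C+u\theta_x)|\le|\mathcal C|/h^2 .$$

With probability at least $1-2/h^2$ the sum is at most $|\mathcal C|/2$. In that event $|\mathcal C|$ grows by a factor of at least $h/2>2^{2m/R}$.

Such growth can occur fewer than $R/2$ times. So the final set has at most $Q/h^4$ elements with probability at most $2^R(2/h^2)^{R/2}\le(3/n^2)^R$. There are at most $n^R$ sets of size $R$, so the table is spreading with probability $1-O(1/n)$.

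**case (b):** Let $M=2^{m/n}$, so that $Q=M^n$. Fix $S$ of size $R$. The numbers $y=nx+l$ with $x\in S$ and $0\le l<\lceil n/R\rceil$ are distinct and less than $n^2$. Choose $n$ of them. For integers $0\le h_y<M2^{-2n\lceil\log n\rceil}$ we have

$$\sum_yh_y(1+M)^y\ \equiv\ \sum_{i<n}\Big(\sum_yh_y\binom yi\Big)M^i\pmod Q,$$

and each inner sum lies in $[0,M)$.

The $n\times n$ matrix $\big(\binom yi\big)$ is nonsingular, because it evaluates polynomials of degrees $0,\dots,n-1$ at distinct points. Hence different vectors $(h_y)$ give different residues, and we obtain $Q/M^2\ge Q/H_S$ residues. Each of them is a combination of the $\theta_x$, $x\in S$, with nonnegative coefficients

$$\sum_lh_{nx+l}(1+M)^l<(1+M)^{\lceil n/R\rceil}\le2^{4m/R}\le H_S .$$

So this table is spreading. ∎

Both bounds of Theorem 2.3 are optimal up to logarithmic factors. Theorem 2.1 gives a circuit with $O(\sqrt n)$ gates, and $n+1$ gates suffice in depth 2.

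## 3 Discussion

For $1\le k,t\le n$, the worst-case cost of simulating $k$ Boolean WTA gates of fan-in $n$ and $t$ threshold gates by threshold gates alone is $\Theta\big(k(tn^k)^{1/(k+1)}\big)$. The logarithmic advantage found by Legenstein and Maass thus becomes polynomial already for one WTA gate, in a circuit with linear total wire length. Each further WTA gate gives another polynomial advantage. For fixed $k$, Theorems 2.1 and 2.2 yield a function of polynomially many variables that is computed by $k+1$ WTA gates of fan-in $n$ and one threshold gate, but needs $n^{1/(k+2)}$ threshold gates, up to a factor depending on $k$, if only $k$ such WTA gates are available.

The lower bounds concern exact computation, and they rely on long weights. Suppose that the WTA gates read only circuit inputs, and that the weights on their outputs are integers with $w\ge1$ bits. Then the device from the proof of Theorem 2.1 computes each bit of a selected weight with $O(1)$ gates, and $O(k(tw+\log n))$ threshold gates suffice.

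For $k\ge2$ it remains open whether the exponent $k/(k+1)$ is attained by an explicit table, and whether it is attained by functions with only $O(kn)$ inputs.
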